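\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\su}{\operatorname{sum}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{The Exact Threshold for Finding Dense Clusters\\ via ``Low Rank $+$ Sparse'' Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
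Oymak and Hassibi \cite{OH} proposed two convex programs for finding planted clusters in a graph with $n$ nodes. Their main theorem recovers clusters of density $p_i$ in a background of density $q$ once the sizes exceed $4\sqrt n/(p_i-q)$. Later work improved the constant and gave converses, but a constant factor remained between success and failure. We close this gap for both programs, for every regularization weight of order $n^{-1/2}$ and for any number of clusters with different sizes and densities, as long as each cluster holds at most a small fraction of the nodes. The threshold is given by four scalar equations. For clusters of density $p$ and the best weight, the smallest recoverable size is $K\sqrt{q(1-q)n}/(p-q)$, where $3\pi/8\le K<2$ and both ends of this range are approached. The best earlier guarantee had $K=2$. The proof constructs an optimal dual certificate, whose entries are not independent.
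\end{abstract}

\section{Introduction}

A matrix that is the sum of a low rank and a sparse part can often be split into these parts by minimizing $\|L\|_\star+\la\|S\|_1$ \cite{CLMW,CSPW}. Building on the work of Ames and Vavasis on cliques \cite{AV}, Oymak and Hassibi \cite{OH} applied this principle to the adjacency matrix of a graph with dense clusters. They gave a ``blind'' program, which uses only the graph, and an ``intelligent'' program, which is also told how many pairs of nodes lie in a common cluster. If the $i$'th cluster has size $k_i$ and density $p_i$ and the background has density $q$, they showed that the intelligent program succeeds when $k_i\ge 4\sqrt n/(p_i-q)$ for all $i$. They also remarked that the constant can be lowered.

The most precise results we know for these programs are due to Vinayak, Oymak and Hassibi \cite{VOH1,VOH2}. For clusters of size $o(n)$ they read as follows, to leading order. The intelligent program succeeds for a suitable $\la$ if
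\begin{equation}\label{old1}
k_i>\frac{2\sqrt{q(1-q)n}}{p_i-q}\quad\text{for all } i.
\end{equation}
The blind program, on clusters with $k_i(2p_i-1)>1/\la$,
\begin{equation}\label{old2}
\text{succeeds if }\ \la<\frac1{4\sqrt{q(1-q)n}}\qquad\text{and fails if }\ \la>\frac1{\sqrt{qn}}.
\end{equation}
Chen, Sanghavi and Xu \cite{CSX} analyzed a weighted version of the blind program. Chen and Xu \cite{CX} found the threshold of a version with a nuclear norm constraint, up to a constant factor. Zurek and Chen \cite{ZC} allow additional small clusters, at the price of a logarithmic factor. Exact constants are known for related semidefinite programs in a different regime, with logarithmic degrees and clusters of linear size \cite{HWX}.

The constant $2$ in (\ref{old1}) is the edge of the semicircle law, and it appears because the dual certificate has independent entries. We show that (\ref{old1}) is never the threshold, and we find the threshold. For each weight we define an effective cluster density $p_\tau$ and an effective background density $q_\tau$. Away from the boundary cases, the intelligent program succeeds if and only if $p_\tau>q_\tau$, and the blind program succeeds if and only if $p_\tau>\frac12>q_\tau$. We also obtain the exact constant for the program of \cite{CX}.

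The work closest to our proof is that of Potechin and Xu \cite{PX}, who showed that the Lov\'asz number of $G(n,\frac12)$ is $(1+o(1))\sqrt n$. From them we take the idea of building a certificate by repeated spectral and entrywise corrections, and the correspondence between Chebyshev polynomials and concatenated graph matrices (for graph matrices see \cite{AMP}). The analogous correspondence for Hermite polynomials is used by Jones and Pesenti \cite{JP}. Removing the linear part of each correction is familiar from vector approximate message passing \cite{RSF}. We prove the versions of these facts that we need. Our problem has inequality constraints, needs its own matching lower bound, and needs a certificate that stays valid on every planted cluster. The last requirement is met by a projection argument, which turns a certificate that is only correct in mean square into an exact one that is a Lipschitz function of Gaussian variables.

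\section{Basic Definitions and Notations}

The nodes are $[n]=\{1,\dots,n\}$. There are $t\ge1$ disjoint clusters $\Cc_1,\dots,\Cc_t$ of sizes $k_1,\dots,k_t$, which need not cover $[n]$. The extreme sizes are $k_{min}$ and $k_{max}$. Put $\Rr_l=\Cc_l\times\Cc_l$ and $\Rr=\bigcup_l\Rr_l$. The all ones matrix is $J$. For $D\subseteq[n]^2$, the matrix $Y_D$ agrees with $Y$ on $D$ and is zero elsewhere. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\star$ and $\|\cdot\|_F$. For matrices, $\|\cdot\|_1$, $\|\cdot\|_\infty$, the positive part $(\cdot)_+$ and inequalities are entrywise, and $\su(Y)=\ip JY$. For scalar random variables, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and $L^\infty$ norms. We write w.h.p.\ for ``with probability tending to $1$''.

\begin{define}[Probabilistic Cluster Model \cite{OH}]
The adjacency matrix $A$ is symmetric with $A_{ii}=1$. Its entries above the diagonal are independent Bernoulli variables, with mean $p_l$ on $\Rr_l$ and mean $q$ on $\Rr^c$. Here $q\in(0,1)$ is fixed, while $t$, $k_l$ and $p_l\in(q,1]$ may depend on $n$.
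\end{define}

Let $\xi,g$ be independent standard Gaussians. Let $s$ have the semicircle density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, so that $\E s^2=1$ and $\E|s|=\frac8{3\pi}$. Put $\clip_u(x)=\max\{-u,\min\{x,u\}\}$.

\begin{define}[Certificate Cost]\label{cost}
For a bounded random variable $B=h(\xi)$, let $\kappa(B)$ be the infimum of $\|f\|_\infty$ over all square integrable $X=X(\xi,g)$ and $f=f(s)$ such that
\begin{equation}\label{scalar}
X\ge B,\qquad \E X=0,\qquad \|X-ag\|_2\le b,\qquad \|f-bs\|_2\le a,
\end{equation}
where $a=\E[Xg]$ and $b=\E[fs]$. We call $B$ \emph{admissible} if $h$ is nondecreasing, $\E B<0$ and $\Prob(B>0)>0$.
\end{define}

This convex problem has an explicit solution. Let $B$ be admissible. For $\alpha,\beta>0$, $m\in\R$ and $u\in(0,2)$ put
\[
X=\max\{B,\alpha g-m\},\qquad \rho=\Prob(\alpha g-m>B),\qquad f=\beta\clip_u(s).
\]
Lemma \ref{lemscalar} shows that the four equations
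\begin{equation}\label{four}
\E X=0,\qquad \E[s\clip_u(s)]=1-\rho,\qquad \E X^2=\E f^2=\alpha^2\rho^2+\beta^2(1-\rho)^2
\end{equation}
have a solution, and that every solution gives $\kappa(B)=\beta u$.

\begin{define}[Effective Densities]
Let $A_0=\mathbf 1\{\xi>z_q\}$, with $z_q$ chosen so that $\E A_0=q$. For $\theta\in(q,1]$ put $\kappa_q(\theta)=\kappa(A_0-\theta)$. For $\tau>0$ define
\[
p_\tau=\min_{l\le t}\Big(p_l-\frac{\tau\sqrt n}{k_l}\Big),\qquad q_\tau=\inf\{\theta\in(q,1]:\kappa_q(\theta)\le\tau\}.
\]
\end{define}

Besides Hoeffding's inequality, we use three standard tools; see \cite{BLM} for the first two.
\begin{itemize}
\item A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2\exp(-x^2/2\Lambda^2)$.
\item (Talagrand) A convex $\Lambda$-Lipschitz function of independent variables in $[0,1]$ deviates from its median by more than $x$ with probability at most $4\exp(-x^2/4\Lambda^2)$.
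\item The unit sphere of $\R^k$ has a net of at most $9^k$ points such that $\|Y\|\le2\max|x^TYx|$ for all symmetric $Y$, the maximum being over the net.
\end{itemize}

\section{The Convex Programs}\label{secprog}

The target is $L^0=J_\Rr$. We say that a program \emph{succeeds} if its optimal solution is unique and has $L=L^0$. It \emph{fails} if no optimal solution has $L=L^0$. All programs below reduce to
\begin{equation}\label{master}
\min_{0\le L\le J}\ \Phi_{\tau,\theta}(L),\qquad \Phi_{\tau,\theta}(L)=\tau\sqrt n\,\|L\|_\star-\ip{A-\theta J}{L},
\end{equation}
which is the form of the weighted program of \cite{CSX}.

\subsection{Blind Approach}
The blind program of \cite{OH} is
\begin{equation}\label{blind}
\min_{L,S}\ \|L\|_\star+\la\|S\|_1\quad\text{subject to}\quad 0\le L\le J,\quad L+S=A.
\end{equation}
On the feasible set, $\|S\|_1=\su(A)-2\ip{A-\frac12J}{L}$. Hence (\ref{blind}) is (\ref{master}) with $\theta=\frac12$ and $\tau=1/(2\la\sqrt n)$.

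\subsection{Intelligent Approach}
The intelligent program of \cite{OH} is
\begin{equation}\label{intel}
\min_{L,S}\ \|L\|_\star+\la\|S\|_1\quad\text{subject to}\quad 0\le S\le L\le J,\quad \ip{J-A}{L-S}=0,\quad \su(L)\ge|\Rr|.
\end{equation}
Given $L$, the unique best $S$ equals $L$ where $A_{ij}=0$ and vanishes elsewhere. With $\tau=1/(\la\sqrt n)$ and any $\theta$, the objective then equals
\begin{equation}\label{lagr}
\la\big(\Phi_{\tau,\theta}(L)+(1-\theta)\su(L)\big).
\end{equation}
We also consider the program of Chen and Xu \cite{CX}, which has no weight to tune. With general sizes and our convention for the diagonal, it is
\begin{equation}\label{constr}
\max_L\ \ip AL\quad\text{subject to}\quad 0\le L\le J,\quad \|L\|_\star\le\textstyle\sum_lk_l,\quad\su(L)=|\Rr|.
\end{equation}

\section{Main Results}

In Theorems \ref{thm1}--\ref{thm3} we fix $q\in(0,1)$ and $\tau,\eps>0$. Each theorem asserts that there are constants $\delta,c,C>0$, depending only on $q,\tau,\eps$, such that its statement holds whenever $k_{max}\le\delta n$.

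\begin{thm}[Main Result for Intelligent Approach]\label{thm1}
Let $\la=\frac1{\tau\sqrt n}$. If $p_\tau\ge q_\tau+\eps$, that is, if
\[
k_l\,(p_l-q_\tau-\eps)\ge\frac1\la\qquad\text{for all }l\le t,
\]
then (\ref{intel}) succeeds with probability at least $1-C\exp(-ck_{min})$.
\end{thm}

\begin{thm}[Main Result for Blind Approach]\label{thm2}
Let $\la=\frac1{2\tau\sqrt n}$. If $p_\tau-\eps\ge\frac12\ge q_\tau+\eps$, then (\ref{blind}) succeeds with probability at least $1-C\exp(-ck_{min})$.
\end{thm}

Both hypotheses force $k_{min}\ge\tau\sqrt n$. The next theorem shows that neither can be improved.

\begin{thm}[Converse]\label{thm3}
With probability at least $1-C\exp(-cn)$:
\begin{enumerate}
\item[(a)] Program (\ref{intel}) with $\la=\frac1{\tau\sqrt n}$ fails if $p_\tau\le q_\tau-\eps$.
\item[(b)] Program (\ref{blind}) with $\la=\frac1{2\tau\sqrt n}$ fails if $p_\tau\le\frac12-\eps$ or $q_\tau\ge\frac12+\eps$.
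\end{enumerate}
\end{thm}

Optimizing over the weight gives the smallest clusters that these programs can find.

\begin{thm}[Smallest Recoverable Size]\label{thm4}
Fix $0<q<p<1$. Let $p_l=p$ for all $l$, $k_{max}=o(n)$ and $k_{min}/\sqrt n\to\gamma\in(0,\infty)$. Put
\[
\gamma^*=\inf_{q<\theta<p}\frac{\kappa_q(\theta)}{p-\theta}=:K(p,q)\,\frac{\sqrt{q(1-q)}}{p-q}.
\]
\begin{enumerate}
\item[(a)] If $\gamma>\gamma^*$, then w.h.p.\ (\ref{constr}) succeeds, and so does (\ref{intel}) with $\la=\frac1{\tau\sqrt n}$ for some $\tau=\tau(p,q,\gamma)$.
\item[(b)] If $\gamma<\gamma^*$, then w.h.p.\ (\ref{constr}) fails, and (\ref{blind}) and (\ref{intel}) fail for all $\la>0$ simultaneously.
\item[(c)] We have $\frac{3\pi}8\le K(p,q)<2$. Moreover $K\to\frac{3\pi}8$ as $q\to0$ with $p$ fixed, and $K\to2$ as $p\downarrow q$ with $q$ fixed.
\end{enumerate}
\end{thm}

Let us compare with the earlier bounds. By Lemmas \ref{lembasic} and \ref{lemlimits}, $q_\tau=q$ exactly when $\tau\ge2\sqrt{q(1-q)}$. This is the range of weights behind (\ref{old1}), and part (c) shows that a weight outside it always does better. For the blind program with $q<\frac12$, the gap in (\ref{old2}) closes at
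\[
\la_c=\frac1{2\kappa_q(1/2)\sqrt n}.
\]
As $q\to0$ we have $\la_c\sqrt{qn}\to\frac8{3\pi}\approx0.85$, whereas (\ref{old2}) only places this number between $\frac14$ and $1$.

\medskip\noindent{\bf Remark:} If each edge is observed independently with a fixed probability $r$, the observed graph follows the same model with densities $rp_l$ and $rq$. So the theorems also give the exact threshold for the partially observed graphs of \cite{OH}.

\section{Future Extensions and Conclusion}

\subsection{Future Extensions}
Some bound on $k_{max}$ is needed, since $q$ does not even enter the model when $k_1=n$. Clusters holding more than $\delta n$ nodes are allowed in the sufficient conditions of \cite{OH,VOH1,VOH2}, and we do not find the exact threshold for them. Their interiors contribute to the norm of the certificate at leading order, so we expect a matrix valued version of (\ref{scalar}) to appear. We also keep $q$ fixed as $n$ grows, and we do not estimate $\delta,c,C$.

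\subsection{Final Comments}
Our thresholds describe these convex programs and are not limits for all efficient algorithms. For cliques, for example, enumerating a few nodes of the clique lowers the constant in front of $\sqrt n$ at will, at the cost of a higher polynomial running time \cite{AKS}.

\section{Proof of Theorem \ref{thm1}}

We first reduce success to the existence of a dual certificate and solve the scalar problem. We then realize the scalar solution by matrices, up to a small mean square error. Finally we remove the error and plant the clusters.

\subsection{Optimality Conditions for $L^0$}
Let $P=\sum_lk_l^{-1}J_{\Rr_l}$ be the projection onto the range of $L^0$.

\begin{lem}\label{lemopt}
Let $\tau>0$ and $\theta\le1$. Suppose that $PW=WP=0$, that $\|W\|\le\tau\sqrt n$, and that
\[
\Gamma=\tau\sqrt nP+W-A+\theta J
\]
is strictly negative on $\Rr$ and strictly positive on $\Rr^c$. Then (\ref{master}) succeeds. So do (\ref{constr}) and (\ref{intel}) with $\la=1/(\tau\sqrt n)$.
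\end{lem}
\begin{proof}
We have $\|\tau\sqrt nP+W\|\le\tau\sqrt n$ and $\ip{\tau\sqrt nP+W}{L^0}=\tau\sqrt n\|L^0\|_\star$. Hence $\Phi_{\tau,\theta}(L)-\Phi_{\tau,\theta}(L^0)\ge\ip\Gamma{L-L^0}$. This is positive for every $L\ne L^0$ with $0\le L\le J$. The claim for (\ref{intel}) follows from (\ref{lagr}) and $\su(L)\ge\su(L^0)$. For $L$ feasible in (\ref{constr}) we have $\ip A{L^0-L}\ge\Phi_{\tau,\theta}(L)-\Phi_{\tau,\theta}(L^0)$.
\end{proof}

\subsection{Solving the scalar problem}

\begin{lem}\label{lemscalar}
For admissible $B$, equations (\ref{four}) have a solution, and $\kappa(B)=\beta u$ for every solution.
\end{lem}
\begin{proof}
\emph{Existence.} For each $\alpha>0$, $\E X$ decreases strictly from $\infty$ to $\E B<0$ as $m$ increases. So $\E X=0$ determines $m$, continuously in $\alpha$. The function $b_0(u)=\E[s\clip_u(s)]$ increases strictly from $0$ to $1$ on $[0,2]$, so $b_0(u)=1-\rho$ determines $u\in(0,2)$. Put $v(u)=\E\clip_u(s)^2\le b_0(u)$, and define $\beta$ by $\beta^2v(u)=\E X^2$. The remaining equation is
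\[
\Delta(\alpha):=\frac{\alpha^2\rho^2}{\E X^2}+\frac{b_0(u)^2}{v(u)}=1 .
\]
As $\Delta$ is continuous, it suffices to show that it takes values on both sides of $1$. Let $Y=X-B=\alpha(g-z)_+$, where $z=(m+B)/\alpha$. Note that $\E Y=|\E B|$.

Let $\alpha\to0$. The first term of $\Delta$ tends to $0$, because $\E X^2\ge\E B_+^2>0$. Since $0=\E X\ge-m$, we have $Y\le\alpha|g|+\|B\|_\infty$. Then $|\E B|\le\sqrt\rho\,\|Y\|_2$ bounds $\rho$ away from $0$, and hence $u$ away from $2$. By Cauchy--Schwarz, $b_0^2/v<1$ on $(0,2)$, and its limit at $0$ is $(\E|s|)^2<1$. So $\Delta<1$ for small $\alpha$.

Let $\alpha\to\infty$. Since $\E(g-z)_+\to0$, we have $z\ge z_0:=(m-\|B\|_\infty)/\alpha\to\infty$. For constants $y>0$ and $x\ge0$ we have $\Prob(g>y+x)\le\exp(-xy)\Prob(g>y)$. Conditioning on $B$ and integrating gives
\[
|\E B|=\E Y\le\alpha\rho/z_0,\qquad \E Y^2\le2\alpha^2\rho/z_0^2 .
\]
The first bound gives $\alpha^2\rho\to\infty$, and then the second gives $\E X^2=o(\alpha^2\rho)$. So the first term of $\Delta$ eventually exceeds $\rho$. The second is at least $b_0(u)=1-\rho$. Thus $\Delta>1$ for large $\alpha$.

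\emph{Optimality.} Take any solution. Gaussian integration by parts gives $a=\alpha\rho$. Also $b=\beta(1-\rho)$ and $\E X^2=\E f^2=a^2+b^2$. So $(X,f)$ satisfies (\ref{scalar}), with equality in both norm constraints, and $\kappa(B)\le\beta u$.

Suppose that $(X',f')$ satisfies (\ref{scalar}) with coefficients $a',b'$, and that $\|f'\|_\infty<\beta u$. Splitting off the components along $g$ and $s$ shows that $\E[XX']$ and $\E[ff']$ are both at most $aa'+bb'$. Put $d=a(a'-a)+b(b'-b)$. The variable $X-\alpha g+m$ is nonnegative and vanishes unless $X=B$. So
\[
0\le\E[(X'-X)(X-\alpha g+m)]\le d-\alpha(a'-a).
\]
The variable $\beta s-f$ is nonzero exactly when $|s|>u$, and there $f=\beta u\operatorname{sign}(\beta s-f)$. So
\[
0<\E[(f-f')(\beta s-f)]\le d-\beta(b'-b).
\]
Adding these with weights $\rho$ and $1-\rho$ gives $0<0$, a contradiction.
\end{proof}

\begin{lem}\label{lembasic}
\begin{enumerate}
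\item[(a)] If $B$ is admissible and $\kappa(B)<\tau$, there are $\eta>0$ and an admissible $B'=h'(\xi)\ge B+2\eta$, with $h'$ Lipschitz and $\kappa(B')<\tau$.
\item[(b)] Let $\sigma_\theta=(1-\theta)\sqrt{q/(1-q)}$. On $(q,1]$ the function $\kappa_q$ is convex, continuous and strictly decreasing, and $\frac{3\pi}8\sigma_\theta\le\kappa_q(\theta)\le2\sigma_\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
The triples $(B,X,f)$ satisfying (\ref{scalar}) form a convex cone, so $\kappa$ is convex and subadditive. It is also monotone. If $Y=Y(\xi)$ is centered, the choice $X=Y$, $f=\|Y\|_2s$ shows that $\kappa(Y)\le2\|Y\|_2$.

(a) The convex function $x\mapsto\kappa(B+x)$ is finite for $x\le|\E B|$, hence continuous at $0$. Also $\kappa(B+Y)\le\kappa(B+\E Y)+2\|Y\|_2$ for any bounded $Y(\xi)$. The functions $h_j(x)=\sup_y\{h(y)-j|x-y|\}\ge h$ are nondecreasing and Lipschitz, and $h_j(\xi)\to h(\xi)$ in $L^2$. Take $h'=h_j+2\eta$ with $j$ large and $\eta$ small.

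(b) The centered variable $X_\theta=(1-\theta)(A_0-q)/(1-q)$ dominates $A_0-\theta$ and has norm $\sigma_\theta$. This gives the upper bound. For any feasible $(X,f)$, the variable $\E[X\mid A_0]$ is centered and is at least $1-\theta$ when $A_0=1$. Hence
\begin{equation}\label{blow}
\sigma_\theta\le\|\E[X\mid A_0]\|_2\le\|X-ag\|_2\le b\le\|f\|_\infty\E|s|,
\end{equation}
which gives the lower bound. A convex function with these bounds is continuous on $(q,1]$. It is strictly decreasing because it vanishes at $1$ and is positive before.
\end{proof}

\subsection{Two spaces of random matrices}

Attach to each pair of nodes an independent copy $\omega_{ij}=\omega_{ji}$ of $\omega=(\xi,\zeta)$, where $\zeta$ is an independent uniform sign. In this subsection and the next, a \emph{matrix} is a sequence, indexed by $n$, of $n\times n$ functions of the $\omega_{ij}$ that commute with relabeling of the nodes. Its off-diagonal entries are therefore identically distributed. Put
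\[
\tn Y^2=\limsup_{n\to\infty}n^{-2}\,\E\|Y\|_F^2,
\]
and write $Y\approx Y'$ if $\tn{Y-Y'}=0$.

A \emph{diagram} $\mu$ is a finite connected simple graph with two distinct terminals, left and right. Each edge $e$ carries a bounded function $h_e(\omega)$ of mean zero. The other vertices are \emph{inner}, and there are $|\mu|$ of them. Swapping the terminals gives $\mu^T$. Define $M_\mu(i,i)=0$ and, for $i\ne j$,
\[
M_\mu(i,j)=n^{-|\mu|/2}\sum_\varphi\prod_eh_e(\omega_{\varphi(e)}),
\]
where $\varphi$ runs over the injections of the vertices into $[n]$ that send the left and right terminals to $i$ and $j$. Two injections are uncorrelated unless they have the same image edges. Therefore
\begin{equation}\label{inner}
\E[M_\mu(1,2)M_\nu(1,2)]\to(\mu,\nu):=\sum_{\psi}\prod_e\E[h_eh_{\psi(e)}],
\end{equation}
where $\psi$ runs over the graph isomorphisms from $\mu$ to $\nu$ that preserve each terminal.

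A \emph{block} is a diagram with no cut vertex. A single edge is a block. A \emph{chain} $\nu_1\cdots\nu_k$ of length $k$ is obtained from $k$ blocks by gluing the right terminal of each to the left terminal of the next. Its cut vertices are the $k-1$ junctions. So (\ref{inner}) vanishes for chains of different lengths, and it factors over the blocks for chains of equal length. To the empty chain we assign the matrix $\sqrt nI$.

A chain is \emph{long} if $k\ge2$. A long chain has no edge between its terminals, and its inner vertices induce a connected graph. For long chains $\nu_1,\dots,\nu_d$, let $[\nu_1,\dots,\nu_d]$ be obtained by gluing all left terminals together and all right terminals together. For $d=0$ its matrix is $J-I$. It is a block if $d\ge2$. For every $d\ge0$, adding an edge between its terminals gives a block.

\begin{lem}\label{lemprod}
\begin{enumerate}
\item[(a)] For long chains $\mu,\nu_1,\dots,\nu_d$, and entries at a fixed off-diagonal position,
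\[
M_\mu(i,j)M_{[\nu_1,\dots,\nu_d]}(i,j)=M_{[\mu,\nu_1,\dots,\nu_d]}(i,j)+\sum_{l=1}^d(\mu,\nu_l)M_{[\nu_1,\dots,\widehat{\nu_l},\dots,\nu_d]}(i,j)+O(n^{-1/2}),
\]
where the hat denotes omission. The error bound holds in every $L^p$ with $p<\infty$, and all these entries are bounded in every such $L^p$.
\item[(b)] For a block $\mu$ and a chain $\nu=\nu_1\cdots\nu_k$ with $k\ge1$,
\[
n^{-1/2}M_\mu M_\nu\approx M_{\mu\nu_1\cdots\nu_k}+(\mu^T,\nu_1)M_{\nu_2\cdots\nu_k}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Consider a simple graph with bounded centered edge functions. Suppose some vertices are pinned to given nodes, and $N$ vertices are free, of which $\iota$ are isolated. The unnormalized sum over injections then has $L^p$ norm
\begin{equation}\label{count}
O\big(n^{(N+\iota)/2}\big).
\end{equation}
Indeed, the isolated vertices contribute a factor at most $n^\iota$. For even $p$, a product over $p$ injections of the other vertices has mean zero unless every node used by a free vertex is used at least twice. There are $O(n^{p(N-\iota)/2})$ such products. In particular, entries of diagram matrices are bounded in $L^p$.

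Now expand a product of two diagram entries, and group the terms according to which vertices of the two diagrams are sent to the same node. Call these vertices \emph{shared}. On each common edge write $hh'=\E[hh']+(hh'-\E[hh'])$ and expand again. Choosing the constant deletes the edge. We obtain finitely many terms to which (\ref{count}) applies. A free vertex can become isolated only if it is shared and all its edges, in both diagrams, are common. All its neighbors are then shared.

(a) If $r$ pairs of inner vertices are shared, the term is $O(n^{(\iota-r)/2})$. It is $O(n^{-1/2})$ unless all $r$ are isolated. The case $r=0$ gives the first term on the right. Otherwise, by connectedness, the shared inner vertices are all the inner vertices of $\mu$, and they are matched isomorphically to those of a single $\nu_l$. The $(1+O(1/n))n^{|\mu|}$ placements of these vertices cancel their normalization. This gives the sum over $l$.

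(b) The $(i,j)$ entry is $n^{-1/2}\sum_vM_\mu(i,v)M_\nu(v,j)$. Let $\Sigma$ be the set of free shared vertices. It consists of the junction $v$ and $r\ge0$ others.

First let $i\ne j$. Put $e_1=1$ if an inner vertex of $\nu$ is sent to $i$, and $e_2=1$ if an inner vertex of $\mu$ is sent to $j$. Otherwise these are $0$. By (\ref{count}) the term is $O(n^{(\iota-r-e_1-e_2)/2})$, so we may assume $\iota\ge r+e_1+e_2$.
\begin{itemize}
\item Let $e_1=0$. At most one of the $r+1+e_2$ shared vertices of $\mu$ is not among the $\iota$ isolated ones, and the left terminal is not shared. If $\iota\ge1$, removing at most one vertex would thus separate the isolated vertices from the left terminal in $\mu$. This is impossible in a block. So $\iota=r=e_2=0$, and we get $M_{\mu\nu_1\cdots\nu_k}$.
\item Let $e_1=1$. Then $e_2=0$ and all of $\Sigma$ is isolated. In both diagrams, the neighbors of $\Sigma$ lie in $\Sigma\cup\{i\}$. As $\mu-i$ is connected, $\Sigma$ is all of $\mu-i$. In $\nu$, the vertex $i$ separates $v$ from $j$, so it is a junction. The part $\nu_1\cdots\nu_l$ before it is matched isomorphically to $\mu^T$, and hence $l=1$. Summing over the placements of $\Sigma$ gives $(1+O(1/n))(\mu^T,\nu_1)M_{\nu_2\cdots\nu_k}(i,j)$. This case occurs only for $k\ge2$.
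\end{itemize}
Now let $i=j$. A term is $O(n^{(\iota-r)/2})$. Diagonal terms of size $O(1)$ do not affect $\tn\cdot$, so only $\iota=r+1$ matters. Since $\mu-i$ and $\nu-i$ are connected, $\mu^T$ is then matched isomorphically to $\nu$. So $k=1$, and we get $(\mu^T,\nu_1)\sqrt n+O(1)$.
\end{proof}

Consider finite real combinations $\sum_\mu c_\mu M_\mu$ with $c_\mu=c_{\mu^T}$. Let $\HH_0$ consist of the combinations of blocks, and $\GG_0$ of the combinations of long chains. Let $\HH$ and $\GG$ be their closures under $\tn\cdot$ among symmetric matrices. By (\ref{inner}), $\lim n^{-2}\E\ip Y{Y'}$ exists on $\HH+\GG$, and $\HH$ and $\GG$ are orthogonal for this form. The diagonal of an element of $\HH+\GG$ has seminorm zero. We call $Y$ a \emph{unit} if $\tn Y=1$.

The next two lemmas show that entrywise functions send $\GG$ to $\HH$, and spectral functions send $\HH$ to $\GG$, once their constant and linear parts are removed. Write $\phi[G]$ for the matrix with entries $\phi(\omega_{ij},G_{ij})$ off the diagonal and $0$ on it. Write $f\{H\}=\sqrt n\,f(H/\sqrt n)$, where $f$ acts on the eigenvalues.

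\begin{lem}\label{lementry}
Let $G\in\GG$ be a unit. Let $\phi(\omega,x)$ be uniformly Lipschitz in $x$, with $\phi(\cdot,0)$ bounded and $\E\phi(\omega,g)=\E[g\phi(\omega,g)]=0$. Then $\phi[G]\in\HH$ and $\tn{\phi[G]}^2=\E\phi(\omega,g)^2$.
\end{lem}
\begin{proof}
By the Lipschitz property we may assume $G=\sum c_\mu M_\mu\in\GG_0$. Let $G^{[d]}=\sum c_{\nu_1}\cdots c_{\nu_d}M_{[\nu_1,\dots,\nu_d]}$. Lemma \ref{lemprod}(a) gives
\[
G_{12}G^{[d]}_{12}=G^{[d+1]}_{12}+dG^{[d-1]}_{12}+O(n^{-1/2}).
\]
This is the recurrence of the monic Hermite polynomials, so $\mathrm{He}_d(G_{12})=G^{[d]}_{12}+O(n^{-1/2})$ in every $L^p$. Since $\E G_{12}^{[d]}=0$ for $d\ge1$, $G_{12}$ converges to $g$ in moments and in law. It is also independent of $\omega_{12}$.

Let $\phi_D=\sum_{d\le D}\psi_d(\omega)\mathrm{He}_d(x)$ be a partial sum of the Hermite expansion of $\phi$. The $\psi_d$ are bounded and $\E\psi_0=\E\psi_1=0$. The matrix with entries $(\psi_d(\omega_{ij})-\E\psi_d)G^{[d]}_{ij}$ is in $\HH_0$ for all $d$, and so is $G^{[d]}$ for $d\ge2$. Hence $\phi_D[G]\in\HH$. By the convergence above, $\tn{\phi[G]-\phi_D[G]}=\|(\phi-\phi_D)(\omega,g)\|_2$, which tends to $0$ as $D\to\infty$. The same convergence gives the norm of $\phi[G]$.
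\end{proof}

\begin{lem}\label{lemspec}
Let $H\in\HH$ be a unit, and let $f$ be bounded and Lipschitz on $\R$. Then
\begin{equation}\label{member}
f\{H\}-\E[f(s)]\sqrt nI-\E[sf(s)]H\in\GG,
\end{equation}
and $n^{-1}\tr f(H/\sqrt n)\to\E f(s)$ in $L^2$. In particular $\tn{f\{H\}}^2=\E f(s)^2$.
\end{lem}
\begin{proof}
For any $f$, the trace limit follows from (\ref{member}) by looking at the diagonal. Applying it to $f^2$ gives the last claim. Since $\|f\{H\}-f\{H'\}\|_F\le\mathrm{Lip}(f)\|H-H'\|_F$, it suffices to prove (\ref{member}) for $H=\sum c_\mu M_\mu\in\HH_0$.

Let $H^{(0)}=\sqrt nI$ and $H^{(k)}=\sum c_{\nu_1}\cdots c_{\nu_k}M_{\nu_1\cdots\nu_k}$. These are units, and $H^{(k)}\in\GG_0$ for $k\ge2$. Lemma \ref{lemprod}(b) gives $n^{-1/2}HH^{(k)}\approx H^{(k+1)}+H^{(k-1)}$ for $k\ge1$. Write a nonreal $z$ as $w+1/w$ with $|w|<1$. Telescoping,
\[
\Big(zI-\frac H{\sqrt n}\Big)\sum_{k=0}^Dw^{k+1}H^{(k)}\approx\sqrt nI-w^{D+1}H^{(D+1)}+w^{D+2}H^{(D)}.
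\]
The inverse of the first factor has spectral norm at most $1/|\operatorname{Im}z|$. So for $f(x)=1/(z-x)$, the series $\sum_kw^{k+1}H^{(k)}$ converges to $f\{H\}$ in $\tn\cdot$. For this $f$ we have $\E f(s)=w$ and $\E[sf(s)]=w^2$. Thus (\ref{member}) holds for its real and imaginary parts.

These functions span a dense subspace of $C_0(\R)$, and $\tn{f\{H\}}\le\sup|f|$. So (\ref{member}) holds on $C_0(\R)$. Finally, let $0\le\chi\le1$ be a continuous compactly supported function equal to $1$ on $[-2,2]$. The trace limit for $\chi$ gives $n^{-1}\E\tr(1-\chi)(H/\sqrt n)\to0$. So $f\{H\}\approx(f\chi)\{H\}$ for bounded $f$, which finishes the proof.
\end{proof}

\subsection{An approximate certificate}

For $B=h(\xi)$, let $\BB$ have entries $h(\xi_{ij})$ off the diagonal and $0$ on it. The matrices $Z$ and $N$ in the next lemma will be used only for the converse.

\begin{lem}\label{lemapprox}
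Let $B$ be admissible and $\kappa=\kappa(B)$. There are constants $m$ and $c_0,C_0>0$ such that, for every $\eps>0$, there are symmetric matrices $\XX,W,Z,N$ with the following properties.
\begin{enumerate}
\item[(a)] $\XX\ge\BB$ has zero diagonal, $\|W\|\le\kappa\sqrt n$, $\tn{\XX-W}\le\eps$, and $n^{-3/2}\tr W\to0$ in probability.
\item[(b)] $Z\ge0$ vanishes on the diagonal and wherever $\XX_{ij}\neq\BB_{ij}$. Also $\tn Z\le C_0$ and $\tn{Z-N-mJ}\le\eps$.
\item[(c)] $\ip WN=\kappa\sqrt n\|N\|_\star$, and $\|N\|_\star\ge c_0n^{3/2}$ w.h.p.
\end{enumerate}
\end{lem}
\begin{proof}
Take a solution of (\ref{four}). Let $X(\omega,x)=\max\{h(\xi),\alpha x-m\}$, $f=\beta\clip_u$, $a=\alpha\rho$ and $b=\beta(1-\rho)$. Define
\[
T_1(G)=\frac{X[G]-aG}b,\qquad T_2(H)=\frac{f\{H\}-bH}a .
\]
By Lemmas \ref{lementry} and \ref{lemspec}, orthogonality and (\ref{four}), $T_1$ maps units of $\GG$ to units of $\HH$, and $T_2$ maps units of $\HH$ to units of $\GG$.

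Since $X$ is nondecreasing and $\alpha$-Lipschitz in $x$,
\[
\|X[G]-X[G']\|_F^2\le\alpha\ip{X[G]-X[G']}{G-G'}.
\]
Substitute $X[G]=aG+bT_1(G)$ and use the orthogonality of $\GG$ and $\HH$. This gives
\[
b^2\tn{T_1(G)-T_1(G')}^2\le a(\alpha-a)\tn{G-G'}^2 .
\]
The matrix $f\{H\}$ is the Frobenius projection of $\beta H$ onto the spectral ball of radius $\kappa\sqrt n$. So $\|f\{H\}-f\{H'\}\|_F^2\le\beta\ip{f\{H\}-f\{H'\}}{H-H'}$, and in the same way
\[
a^2\tn{T_2(H)-T_2(H')}^2\le b(\beta-b)\tn{H-H'}^2 .
\]
As $(\alpha-a)(\beta-b)=ab$, the map $T_2\circ T_1$ does not increase distances between units.

To make it a contraction, fix $\eta\in(0,1)$ and put $T_1'(G)=\sqrt{1-\eta^2}\,T_1(G)+\eta(\zeta_{ij})$, where $\zeta_{ii}=0$. By Lemma \ref{lementry} this is again a unit of $\HH$. The map $T_2\circ T_1'$ shrinks distances by the factor $\sqrt{1-\eta^2}$. Iterate it from any unit of $\GG$, such as the matrix of the two-edge path with $\zeta$ on both edges. After finitely many steps we have units $G$ and $H=T_1'(G)$ with
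\[
\tn{T_2(H)-G}\le\eta,\qquad\tn{T_1(G)-H}\le2\eta .
\]
Set $\XX=X[G]$ and $W=f\{H\}$. Both are within $O(\eta)$ of $aG+bH$, and $\E f(s)=0$. This proves (a) for small $\eta$.

Let $Z$ be the off-diagonal part of $\XX-\alpha G+mJ$, and let $N=\frac{1-\rho}\rho(\beta H-W)$. Both $Z-mJ$ and $N$ are within $O(\eta)$ of $(1-\rho)(\beta H-\alpha G)$. With the definition of $X$, this proves (b).

On an eigenvector of $H$ on which $N$ is nonzero, $W$ has eigenvalue $\pm\kappa\sqrt n$, with the same sign as $N$. This gives the identity in (c). The bound on $\|N\|_\star$ follows from the trace limit for $\min\{(|x|-u)_+,1\}$, because $u<2$.
\end{proof}

\subsection{Bounding the spectral norm}

The difference $\XX-W$ is small in mean square, but its spectral norm could be large. We now use Lemma \ref{lemapprox} only to bound the value of a projection problem, and build the exact certificate from that projection.

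\begin{lem}\label{lemexact}
Let $B$ be admissible and $\kappa(B)<\tau$. There are $\Lambda,c>0$ such that, for all large $n$, there is a symmetric matrix $V$, depending on $(\xi_{ij})_{i<j}$, with the following properties.
\begin{itemize}
\item $V$ is $\Lambda$-Lipschitz in Frobenius norm, and $\|\E V\|_\infty\le2\tau/\sqrt n$.
\item With probability at least $1-\exp(-cn)$, we have $\|V\|\le\tau\sqrt n$ and $V_{ij}\ge\BB_{ij}$ for all $i\ne j$.
\end{itemize}
\end{lem}
\begin{proof}
Take $B'$ and $\eta$ from Lemma \ref{lembasic}(a), and fix $\tau_1\in(\kappa(B'),\tau)$. Let $\eps>0$ be small. Implied constants in this proof do not depend on $\eps$, and $n$ is large in terms of $\eps$.

\emph{The projection.} Let $\mathcal K$ be the set of symmetric $U$ with $\|U\|\le\tau_1\sqrt n$ and $\tr U=0$. Let $U^*$ be the unique minimizer over $\mathcal K$ of
\[
\|(\BB'-U)_+\|_F^2+\eps^2\|U\|_F^2,
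\]
and let $Q=(\BB'-U^*)_+$. The pair $(\BB'-Q,\eps U^*)$ is the Euclidean projection of $(\BB',0)$ onto the closed convex set $\{(Y,\eps U):U\in\mathcal K,\ Y\le U\}$. Such a projection and its residual are both $1$-Lipschitz. So, as functions of the $\xi_{ij}$, $Q$ is $O(1)$-Lipschitz and $U^*$ is $O(1/\eps)$-Lipschitz. Both commute with relabeling of the nodes.

Apply Lemma \ref{lemapprox}(a) to $B'$. The matrix $W'=W-(\tr W/n)I$ lies in $\mathcal K$ w.h.p. Since $\XX\ge\BB'$ and $\tr\XX=0$,
\[
\|(\BB'-W')_+\|_F\le\|\XX-W'\|_F\le\|\XX-W\|_F .
\]
Compare $U^*$ with $W'$ when $W'\in\mathcal K$, and with $0$ otherwise. We obtain $\E\|Q\|_F^2=O(\eps^2n^2)$. By symmetry, $\E Q_{12}=O(\eps)$ and each row of $Q$ has expected length $O(\eps\sqrt n)$. By Gaussian concentration, there is an event $\Omega$ with exponentially small complement on which all rows have length $O(\eps\sqrt n)$.

\emph{The certificate.} Put
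\[
F=(Q-\eta J)_+,\qquad V=U^*+F-\E F .
\]
Then $V$ is $O(1/\eps)$-Lipschitz. For $i\ne j$ and small $\eps$,
\[
V_{ij}\ge(\BB'_{ij}-Q_{ij})+(Q_{ij}-\eta)-\E Q_{12}\ge\BB'_{ij}-2\eta\ge\BB_{ij}.
\]
By symmetry and the trace constraint, $\E V=\E U^*$ is a multiple of $J-I$. Its norm is at most $\tau\sqrt n$, so its entries are at most $2\tau/\sqrt n$ in absolute value. It remains to show that, except with exponentially small probability,
\begin{equation}\label{Fsmall}
\|F-\E F\|=O\big(\sqrt{\eps\log(1/\eps)\,n}\big).
\end{equation}
A small fixed $\eps$ then gives $\|V\|\le\tau\sqrt n$.

\emph{Proof of (\ref{Fsmall}).} Write $\bar F=F-\E F$. Split each $x$ in a net of the sphere as $x=y+z$, where $z$ keeps the coordinates exceeding $(\eps n)^{-1/2}$ in absolute value. Then
\[
x^T\bar Fx=y^T\bar F(y+2z)+z^T\bar Fz .
\]
The vector $z$ has at most $\eps n$ nonzero coordinates. So the last term is bounded by the largest norm of a principal submatrix of $\bar F$ of order $\lceil\eps n\rceil$. Nets for all these submatrices have $\exp(O(\eps\log(1/\eps)n))$ points in total, and $F$ is $O(1)$-Lipschitz. Gaussian concentration bounds this term as in (\ref{Fsmall}).

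For the other term let $\psi=y^TF(y+2z)$. On $\Omega$, each column of $F$ has $O(\eps^2n)$ nonzero entries. If $F,F'$ come from two points of $\Omega$, Cauchy--Schwarz on the support of $F-F'$ gives
\[
|y^T(F-F')(y+2z)|\le\|F-F'\|_F\cdot(\eps n)^{-1/2}\cdot O(\eps\sqrt n).
\]
So $\psi$ is $O(\sqrt\eps)$-Lipschitz on $\Omega$. Extend it from $\Omega$ to a function $\tilde\psi$ on the whole space with the same Lipschitz constant. Both $\psi$ and $\tilde\psi$ are globally $O(1)$-Lipschitz, and they agree with probability close to $1$. By concentration, their means differ by $O(1)$. Also $|\tilde\psi-\E\tilde\psi|=O(\sqrt{\eps n})$ except with probability $\exp(-3n)$. A union bound over the $9^n$ points of the net, together with $\Omega$, proves (\ref{Fsmall}).
\end{proof}

\subsection{Showing existence of the dual certificate}

\begin{lem}\label{lemcert}
Fix $\tau,\eps>0$ and $\theta\in(q_\tau,1)$. There are $\delta,c,C>0$ such that, if $k_{max}\le\delta n$ and $p_\tau\ge\theta+\eps$, a matrix $W$ as in Lemma \ref{lemopt} exists with probability at least $1-C\exp(-ck_{min})$.
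\end{lem}
\begin{proof}
We may assume that $n$ is large. Note that $k_{min}\ge\tau\sqrt n$. By Lemma \ref{lembasic}(b) we can choose $\eta<\min\{\eps,\theta-q\}$, positive, and $\tau_1$ with $\kappa_q(\theta-\eta)<\tau_1<\tau$. Generate the off-diagonal entries of $A$ on $\Rr^c$ as $\mathbf 1\{\xi_{ij}>z_q\}$. Let $V$ be given by Lemma \ref{lemexact} for $B=A_0-\theta+\eta$ and $\tau_1$. Our candidate is
\[
(W_0)_{ij}=\begin{cases}A_{ij}-p_l&\text{if }(i,j)\in\Rr_l,\\ V_{ij}&\text{if }(i,j)\in\Rr^c,\ i\ne j,\\ 1&\text{if }(i,j)\in\Rr^c,\ i=j.\end{cases}
\]
On the event of Lemma \ref{lemexact}, $W_0\ge A-(\theta-\eta)J$ on $\Rr^c$.

The matrix $W_0-V$ is block diagonal, with at most $n$ blocks of order at most $\delta n$. The mean of a block has norm at most $2\tau\delta\sqrt n+1$. Use a net in each block, with Hoeffding's inequality for $A$ and Gaussian concentration for $V$. This gives $\|W_0-V\|\le C_1\sqrt{\delta n}$ except with probability $4n\exp(-\delta n)$, where $C_1$ does not depend on $\delta$. For small $\delta$ we conclude that $\|W_0\|\le\tau\sqrt n$.

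As in \cite{OH}, we correct the candidate by projecting it. Let $W=(I-P)W_0(I-P)$. Then $PW=WP=0$ and $\|W\|\le\|W_0\|$. Since $P$ takes averages and $W_0$ is symmetric, $\|W-W_0\|_\infty\le3\|PW_0\|_\infty$.

A nonzero entry of $PW_0$ has the form $k_l^{-1}\sum_{i\in\Cc_l}(W_0)_{ij}$. If $j\in\Cc_l$, it is an average of independent bounded variables, with mean at most $1/k_l$ in absolute value. If $j\notin\Cc_l$, it is a $\Lambda/\sqrt{k_l}$-Lipschitz function of Gaussians, with mean $O(n^{-1/2})$. So $\|W-W_0\|_\infty<\eta$ except with probability $2n^2\exp(-c'k_{min})$, for some $c'>0$.

On these events $\Gamma>0$ on $\Rr^c$, and on $\Rr_l$ we have $\Gamma_{ij}<\tau\sqrt n/k_l-p_l+\theta+\eta<0$. The polynomial factors in the probabilities are absorbed because $k_{min}\ge\tau\sqrt n$.
\end{proof}

\subsection{Final step}
\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Take $\theta=q_\tau+\eps/2$. Then $\theta+\eps/2\le p_\tau<1$. Apply Lemma \ref{lemcert} and then Lemma \ref{lemopt}.
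\end{proof}

\section{Proof of Theorem \ref{thm2}}
\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Program (\ref{blind}) is (\ref{master}) with $\theta=\frac12$. By hypothesis, Lemmas \ref{lemcert} and \ref{lemopt} apply with this $\theta$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

\subsection{Necessary conditions for optimality}
Assume $k_{max}\le n/2$. Let $\hat p_l$ and $\hat q$ be the averages of $A$ over $\Rr_l$ and $\Rr^c$.

\begin{lem}\label{lemnec}
If one of (\ref{blind}), (\ref{intel}), (\ref{constr}) does not fail, then $L^0$ is a minimizer of (\ref{master}) for some $\tau\ge0$ and $\theta\in\R$. For (\ref{blind}) and (\ref{intel}), $\tau$ is as in Section \ref{secprog}, and for (\ref{blind}), $\theta=\frac12$. For any such $\tau,\theta$:
\begin{enumerate}
\item[(i)] $\theta\le\hat p_l-\tau\sqrt n/k_l$ for all $l$.
\item[(ii)] Some $W'$ with $\|W'\|\le\tau\sqrt n$ satisfies $W'\ge A-\theta J$ on $\Rr^c$.
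\item[(iii)] $\theta\ge\hat q-4\tau/\sqrt n$.
\end{enumerate}
\end{lem}
\begin{proof}
For (\ref{intel}), eliminate $S$ and take a Lagrange multiplier for $\su(L)\ge|\Rr|$. It exists because all constraints are affine. For (\ref{constr}), take multipliers for the last two constraints. They exist because the feasible point $|\Rr|J/n^2$ satisfies the nuclear norm constraint strictly.

The inequality $\Phi_{\tau,\theta}(L^0)\le\Phi_{\tau,\theta}(L^0-J_{\Rr_l})$ is (i). By first order optimality, some subgradient $W'$ of $\tau\sqrt n\|\cdot\|_\star$ at $L^0$ makes $W'-A+\theta J$ nonnegative wherever $L^0$ vanishes. This is (ii). Summing (ii) over $\Rr^c$ gives
\[
(\hat q-\theta)|\Rr^c|\le\tau\sqrt n\,\|J-L^0\|_\star\le2\tau n^{3/2}.
\]
Since $|\Rr^c|\ge n^2/2$, this implies (iii).
\end{proof}

\subsection{No better certificate exists}

\begin{lem}\label{lemlower}
Fix $\theta\in(q,1)$ and $0\le\tau<\kappa_q(\theta)$. There are $\delta,c,C>0$ such that, if $k_{max}\le\delta n$, condition (ii) holds with probability at most $C\exp(-cn)$.
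\end{lem}
\begin{proof}
Let $B=A_0-\theta$ and $\kappa=\kappa(B)$, and fix $\tau_1\in(\tau,\kappa)$. Couple so that $\BB=A-\theta J$ on the off-diagonal part of $\Rr^c$. Let $\mathrm{opt}$ be the least spectral norm of a matrix that dominates $\BB$ there.

Take $\XX,W,Z,N$ from Lemma \ref{lemapprox}, with a small $\eps$, and put $Z'=Z_{\Rr^c}$. Suppose that $\mathrm{opt}\le\tau_1\sqrt n$, with minimizer $W'$. Then $\ip{W'-\XX}{Z'}=\ip{W'-\BB}{Z'}\ge0$. On the other hand,
\begin{align*}
\ip{W'-\XX}{Z'}&=\ip{W'-W}{N}+m\ip{W'-W}J+\ip{W'-W}{Z'-N-mJ}+\ip{W-\XX}{Z'}\\
&\le-(\kappa-\tau_1)\sqrt n\|N\|_\star+2\kappa|m|n^{3/2}+\mathcal E,
\end{align*}
where
\[
\mathcal E=2\kappa n\big(\|Z-N-mJ\|_F+\|Z_\Rr\|_F\big)+\|W-\XX\|_F\|Z\|_F .
\]
The off-diagonal entries of $Z$ are identically distributed and $|\Rr|\le\delta n^2$. So $\E\mathcal E=O((\eps+\sqrt\delta)n^2)$. W.h.p.\ the first term of the bound is at most $-(\kappa-\tau_1)c_0n^2$. For small $\eps,\delta$ and large $n$, Markov's inequality shows that the whole bound is negative with probability at least $\frac34$. Hence the median of $\mathrm{opt}$ is at least $\tau_1\sqrt n$.

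As a function of the entries of $\BB$ above the diagonal, $\mathrm{opt}$ is convex. It is $\sqrt2$-Lipschitz, because a change in $\BB$ can be added to $W'$. Talagrand's inequality now bounds $\Prob(\mathrm{opt}\le\tau\sqrt n)$ as claimed.
\end{proof}

\subsection{Final step}
\begin{proof}[\bf Proof of Theorem \ref{thm3}]
We may assume that $\eps<q$ and that $n$ is large. We claim that, with probability at least $1-C\exp(-cn)$, every $\theta$ satisfying (i)--(iii) obeys
\begin{equation}\label{window}
q_\tau-\eps/3\le\theta\le\max\{0,\ p_\tau+\eps/3\}.
\end{equation}
For the upper bound, let $l$ attain the minimum in $p_\tau$. If $k_l\le\tau\sqrt n$, then (i) gives $\theta\le0$. Otherwise $\Rr_l$ has at least $\tau^2n$ entries, and Hoeffding's inequality gives $\hat p_l\le p_l+\eps/3$ with the required probability.

If $q_\tau=q$, the lower bound follows from (iii) and Hoeffding's inequality. If $q_\tau>q$, fix $\theta_1\in(q,q_\tau)$ with $\theta_1\ge q_\tau-\eps/3$. Then $\kappa_q(\theta_1)>\tau$. Lemma \ref{lemlower} rules out (ii) for $\theta_1$, and hence for all $\theta\le\theta_1$.

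Under the hypothesis of (a), no $\theta$ satisfies (\ref{window}). Under the hypothesis of (b), $\theta=\frac12$ does not. Lemma \ref{lemnec} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm4}}

\subsection{Limiting values of the cost}

\begin{lem}\label{lemlimits}
Let $\sigma=\sqrt{q(1-q)}$.
\begin{enumerate}
\item[(a)] For fixed $q$ and small $\eta>0$, $\kappa_q(q+\eta)\le2\sigma-\frac\sigma2\eta^{2/3}$.
\item[(b)] For fixed $q$, $\kappa_q(q+\eta)\to2\sigma$ as $\eta\downarrow0$.
\item[(c)] For fixed $\theta\in(0,1)$, $\kappa_q(\theta)/\sigma_\theta\to\frac{3\pi}8$ as $q\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Take $X=A_0-q+\eta\operatorname{sign}(g)$. Then $a=\eta\sqrt{2/\pi}$, and $b:=\|X-ag\|_2=\sigma+O(\eta^2)$. Take $u=2-\eta^{2/3}$ and $f=b\clip_u(s)/b_0(u)$, so that $\E[fs]=b$. The semicircle density vanishes like a square root at $\pm2$. Hence $1-b_0(u)=O(\eta^{5/3})$ and $\|\clip_u(s)-s\|_2=O(\eta^{7/6})$. So $\|f-bs\|_2=O(\eta^{7/6})\le a$, and $(X,f)$ is feasible. Finally $\|f\|_\infty=2\sigma-\sigma\eta^{2/3}+O(\eta^{5/3})$.

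(b) In view of (a), only a lower bound is needed. Take feasible pairs for $\theta=q+\eta$ with $\|f\|_\infty\le1$. Then $b\le1$. Since $X\ge-1$ and $\|X-ag\|_2\le1$, both $a$ and $\|X\|_2$ are bounded by absolute constants. The variable $Y=X-A_0+\theta$ is nonnegative with mean $\eta$. For any $T>0$,
\[
a=\E[Yg]\le T\eta+\|Y\|_2\,\|g\mathbf 1\{g>T\}\|_2 .
\]
So $a\to0$ as $\eta\to0$. Now $\|(b|s|-\|f\|_\infty)_+\|_2\le\|f-bs\|_2\le a$, and $b\ge\sigma_\theta\to\sigma$ by (\ref{blow}). Therefore $\liminf\|f\|_\infty\ge2\sigma$.

(c) With $X_\theta$ as in Lemma \ref{lembasic}, take $X=X_\theta+(1-A_0)\sqrt q\,\clip_{q^{-1/4}}(g)$. It is centered, and it dominates $A_0-\theta$ for small $q$. We have $a=(1+o(1))\sqrt q$ and $b:=\|X-ag\|_2=(1+o(1))\sigma_\theta$. Take $f=\frac{3\pi}8b\operatorname{sign}(s)$. Then $\E[fs]=b$, and for small $q$
\[
\|f-bs\|_2^2=\Big(\frac{9\pi^2}{64}-1\Big)b^2<0.4\,b^2\le a^2 .
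\]
This gives the upper bound. The lower bound is in Lemma \ref{lembasic}(b).
\end{proof}

\subsection{Final step}
\begin{proof}[\bf Proof of Theorem \ref{thm4}]
(a) Choose $\theta\in(q,p)$ and $\tau$ with $\kappa_q(\theta)<\tau<\gamma(p-\theta)$. Then $q_\tau<\theta$ and $p_\tau\to p-\tau/\gamma>\theta$. Apply Lemmas \ref{lemcert} and \ref{lemopt}.

(b) Put $\bar p=(1+p)/2$. For $x\in(q,\bar p]$ we have $\kappa_q(x)\ge\gamma^*(p-x)$, and so
\begin{equation}\label{gap}
\kappa_q(x)-\gamma(p-x)\ge(1-\gamma/\gamma^*)\,\kappa_q(\bar p)>0 .
\end{equation}
Fix a small $\eta>0$. W.h.p., $\hat q\ge q-\eta/2$ and a given smallest cluster has $\hat p_l\le p+\eta$. By Lemma \ref{lemlower}, w.h.p.\ condition (ii) is also false for each of the finitely many pairs $(\tau,\theta)=(\kappa_q(x)-\eta,\,x)$ with $x\in\{q+\eta,q+2\eta,\dots\}$ and $x\le\bar p$.

Work on these events, and suppose that $L^0$ minimizes (\ref{master}) for some $\tau\ge0$ and $\theta$. By (i),
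\[
\tau\le(\gamma+\eta)(p+\eta-\theta).
\]
Together with (iii), this shows that $\tau=O(1)$, and then that $q-\eta\le\theta\le p+\eta$ for large $n$. So one of the grid points $x$ lies in $[\theta,\theta+2\eta]$. Condition (ii) for $\theta$ implies it for $x$. Hence
\[
\kappa_q(x)-\eta<\tau\le(\gamma+\eta)(p+3\eta-x).
\]
For small $\eta$ this contradicts (\ref{gap}). By Lemma \ref{lemnec}, all three programs fail, whatever the value of $\la$.

(c) For $q<\theta<p$ we have $\frac{1-\theta}{p-\theta}\ge\frac{1-q}{p-q}$. So Lemma \ref{lembasic}(b) gives $K\ge\frac{3\pi}8$. By Lemma \ref{lemlimits}(a), for small $\eta$,
\[
K\le\Big(2-\frac{\eta^{2/3}}2\Big)\frac{p-q}{p-q-\eta}<2 .
\]
By Lemma \ref{lemlimits}(c), $\limsup_{q\to0}K\le\frac{3\pi}8\cdot\frac{(1-\theta)p}{p-\theta}$ for each $\theta\in(0,p)$, and we let $\theta\to0$. Finally $K\ge\kappa_q(p)/\sigma$, which tends to $2$ as $p\downarrow q$ by Lemma \ref{lemlimits}(b).
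\end{proof}

\end{document}
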